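# THE PRICE OF UNEQUAL TEMPOS: STAGEWISE ACCUMULATION SLOWS CONSTANT-PARAMETER MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PipeTempo gives each pipeline stage its own gradient-accumulation window, and its guarantee for stochastic conditional gradient matches that of PipeDream. We show that this parity does not extend to momentum acceleration. We consider smooth strongly convex objectives on Hilbert spaces with condition number $\kappa$ and exact gradients. The stage optimizers are linear and time-invariant, and the last stage responds immediately to its gradient. At fixed depth, PipeDream and PipeDream-2BW converge with an asymptotic time constant of $O(\sqrt\kappa)$ microbatches using momentum. For PipeTempo at any fixed depth $S\ge4$, with constant-parameter momentum at the last stage, the optimal time constant has order exactly $\kappa^{3/5}$. A tuning whose stages individually beat this rate by a sufficient constant factor diverges on a function of seven variables. For deep pipelines, we allow the last stage any fixed number $q\ge2$ of state vectors. The optimal time constant is then $\kappa^{2/3}$ up to powers of $S$, for all $\kappa$ below a threshold exponential in $S$. Both lower bounds persist under weight prediction and when gradient delay is removed.

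## 1 INTRODUCTION

We show that *unequal accumulation windows carry an optimization cost of their own*, separate from the cost of stale gradients. The cost is polynomial in the condition number, although the schedule is deterministic, periodic, and known in advance.

PipeTempo (Anonymous, 2026) lets stage $s$ of an $S$-stage pipeline average $m_s=\max\{1,S-s\}$ gradients per update. This choice needs only two weight versions per stage and keeps updates frequent near the output. For stochastic conditional gradient (SCG), its authors obtain the same complexity as for PipeDream (Narayanan et al., 2019), with the schedule entering through a term of order $S$. They present the schedule as independent of the optimizer and propose extending the guarantee to other optimizers.

Momentum on strongly convex objectives is a natural test of this proposal. Staleness alone does not prevent acceleration: a three-parameter momentum method retains the $\sqrt\kappa$ rate under any fixed common delay (Gürbüzbalaban et al., 2026). PipeTempo's local delay is at most one update. This raises our question: *Can momentum still accelerate when each stage updates at its own tempo?*

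It can do so only partially, and we determine the exact exponent. Throughout, gradients are exact and the optimizers are linear and time-invariant in the sense of Section 3. The time constant is the asymptotic number of microbatches needed to reduce the error by a factor $e$.

**Contributions.** **(i) The exact exponent at fixed depth.** With constant-parameter momentum at the last stage and arbitrary linear optimizers elsewhere, PipeTempo's optimal time constant has order $\kappa^{1/2}$ for $S\le3$ and $\kappa^{3/5}$ for each fixed $S\ge4$ (Proposition 1 and Theorem 1). PipeDream and PipeDream-2BW (Narayanan et al., 2021) attain $\kappa^{1/2}$ at every fixed depth.

**(ii) A larger cost in deep pipelines.** Let $P=\operatorname{lcm}(1,\dots,S-1)$, and allow the last stage a fixed number $q\ge2$ of state vectors. For $\kappa\le P^3$, the optimal time constant is $\kappa^{2/3}$ up to powers of $S$. For larger $\kappa$, it is at least $e^{(1/2-o(1))S}\sqrt\kappa$, whereas PipeDream-2BW attains $O(S\sqrt\kappa)$ (Theorem 2).

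**(iii) Removing staleness does not remove the cost.** Both lower bounds hold with weight prediction and for the zero-delay reference of Anonymous (2026).

## 2 RELATED WORK

Arjevani et al. (2020) prove that a fixed delay multiplies the $\sqrt\kappa$ complexity by the delay. Colin et al. (2019) prove lower bounds linear in pipeline depth. These bounds leave the exponent of the underlying problem unchanged.

The closest positive result is DREAM (Gürbüzbalaban et al., 2026), which attains the delayed lower bound with three-parameter momentum. That work also finds a $\kappa^{2/3}$ barrier for Nesterov's method with one-step delay on quadratics, and removes it by freeing the third parameter. Our barriers survive all three parameters, separate tuning at every stage, and zero delay.

The closest negative result is due to Goujaud et al. (2023), who show that heavy ball either fails to accelerate on quadratics or cycles on another objective. We adopt this form of dichotomy, and the easier case in the proof of Theorem 1 is an expanding version of their roots-of-unity cycle. Our main case concerns methods that do accelerate when windows are equal. Unequal update periods also cause resonances in asynchronous mechanical integrators (Fong et al., 2008). That analysis concerns linear systems and does not give optimization rates.

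Our proofs use three established tools:

- smooth convex interpolation (Taylor et al., 2017; Azagra & Mudarra, 2017);
- the conformal-mapping argument for gain margins (Tannenbaum, 1980; Ugrinovskii et al., 2023);
- exponentially weighted Zames–Falb inequalities (Zames & Falb, 1968; Lessard et al., 2016).

The idea of turning query displacement into a budget for nonsmooth behavior is inspired by inexact oracles (Devolder et al., 2014). Here the adversary cannot choose the displacement and must use one fixed smooth function.

## 3 STAGEWISE LINEAR OPTIMIZERS

We minimize an $L$-smooth, $\mu$-strongly convex function $F$ on a product of $S$ real Hilbert spaces. Its minimizer is $x^\star$, and $\kappa=L/\mu\ge2$. We write $|\cdot|$ for the Hilbert norm.

**Pipeline execution.** Microbatch $t\ge0$ evaluates $\nabla F(y^t)$. Stage $s$ reads the same block $y_s^t=w_s^k$ throughout its $k$th window, $km_s\le t<(k+1)m_s$. Its optimizer receives the average $\bar g_s^k$ of $\nabla_sF(y^t)$ over that window. With lag $d_s$, the read $w_s^k$ can use windows up to $k-1-d_s$.

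| Schedule | Window $m_s$ | Lag $d_s$ |
|---|---|---|
| PipeDream | $1$ | $S-s$ |
| PipeDream-2BW | $S$ | $1$ |
| PipeTempo | $\max\{1,S-s\}$ | $\min\{1,S-s\}$ |
| Zero-delay reference | $\max\{1,S-s\}$ | $0$ |

**Optimizer updates.** A *linear optimizer* is a time-invariant rule

$$w_s^k=x_s^0-\sum_{j=0}^{k-1}a_{s,k-j}\,\bar g_s^j,\qquad A_s(\zeta)=\sum_{j\ge1}a_{s,j}\zeta^j. \tag{1}$$

The real coefficients may depend on $\mu$, $L$, the stage, and the schedule. They vanish for $j\le d_s$. When $d_S=0$, we require $a_{S,1}\ne0$, so the last stage responds to the gradient it has just computed.

The optimizer has *order at most $q$* if $A_s$ is a ratio of polynomials of degree at most $q$. This covers linear recursions with $q$ state vectors, counting the weights. A *momentum method* is the order-two recursion

$$x^{k+1}=x^k+\beta(x^k-x^{k-1})-hg^k-\gamma(g^k-g^{k-1}), \tag{2}$$

with real parameters, $x^k=x^0$ for $k<0$, and $g^{-1}=0$. It includes gradient descent, heavy ball ($\gamma=0$), and Nesterov's method ($\gamma=\beta h$).

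Our upper bounds use *corrected momentum*. Each stage runs (2) with

$$w_s^k=x^{k-d_s},\qquad g^k=\bar g_s^k+\mu(x^k-x^{k-d_s}).$$

The correction uses only the current and stashed weights. It vanishes at PipeTempo's last stage.

**Measuring convergence.** A method *has time constant $N$* if $\limsup_t|y^t-x^\star|^{1/t}\le e^{-1/N}$ for every $F$ and $x^0$.

**Proposition 1** (The accelerated baseline; Proof in Appendices A and B). *For every schedule, linear optimizers require $N\ge\frac12\max_sm_s\sqrt{\kappa-1}$. Corrected momentum attains $O(S\sqrt\kappa)$ under PipeDream-2BW and $O_S(\sqrt\kappa)$ under PipeDream. It attains $O(\sqrt\kappa)$ under PipeTempo when $S\le3$.*

The PipeDream-2BW rate is already attained by DREAM. We include it as the comparison point.

## 4 THEORY

Our first lower bound needs information only about each stage in isolation.

**Assumption 1** (Stagewise rate). Each stage, run alone on any scalar quadratic $\lambda x^2/2$ with $\lambda\in[\mu,L]$, satisfies $\limsup_t|y_s^t|^{1/t}\le e^{-1/N}$.

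Every method with time constant $N$ satisfies this assumption.

**Theorem 1** (Fixed depth; Proof in Appendices A and B). *Consider PipeTempo with $S\ge4$, linear optimizers at all stages, and a momentum method at the last stage.*

*(a) There is an absolute constant $c>0$ with the following property. If Assumption 1 holds with $N\le c\kappa^{3/5}$, then some $L$-smooth, $\mu$-strongly convex function of seven variables, held by two stages, and some initial point give*

$$\liminf_{t\to\infty}e^{-t/N}|y^t-x^\star|>0.$$

*The same holds, with $c=c(m)$, for any schedule that has $(m_S,d_S)=(1,0)$ and a window $m\ge3$.*

*(b) Corrected momentum attains time constant $O_S(\kappa^{3/5})$.*

*The optimal time constant in this class is therefore*

$$\boxed{N^\star=\Theta_S(\kappa^{3/5}).}$$

**Theorem 2** (Deep pipelines; Proof in Appendices A and B). *Let $S\ge4$, $q\ge2$, and $P=\operatorname{lcm}(1,\dots,S-1)$. Consider PipeTempo with linear optimizers whose last stage has order at most $q$. For absolute constants $c,C>0$, the optimal time constant satisfies*

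$$\boxed{c\,S^{-q-1}\min\{\kappa^{2/3},\sqrt{P\kappa}\}\ \le\ N^\star\ \le\ CS\kappa^{2/3}.}$$

*Corrected momentum attains the upper bound. The lower bound uses an objective on $\ell^2$ and also holds with all lags equal to zero.*

The prime number theorem gives $P=e^{(1+o(1))S}$, which yields contribution (ii).

**Proof sketch.** We prescribe an expanding trajectory and fit a smooth convex function to it. This requires one inequality for each pair of times.

When two stages follow the same slow curve, their reads differ by a sawtooth. Penalizing this difference creates a gradient that almost vanishes under window averaging. The penalty supplies positive slack for any two times at different positions within the window. We call this pair of coordinates a *clock*.

For Theorem 1, we add two planar spirals whose frequencies are $\nu$ and $k\nu\pm2\pi/3$. At time differences divisible by three, the second looks like a harmonic of the first and cancels its damping. At other differences, the inequalities fail by $O(N^3/\kappa^2)$. A clock repairs this failure at relative cost $O(N^2/\kappa)$. The construction therefore succeeds when $N^5\ll\kappa^3$.

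For Theorem 2, clocks with coprime windows distinguish exponentially many times. Their slack pays for a gradient impulse in a new coordinate at every microbatch. The upper bounds compare reads one full period apart, or average comparisons over many lags. □

## 5 CONSEQUENCES AND SCOPE

### 5.1 Variants of PipeTempo

**Weight prediction and zero delay.** Applying weight prediction to a linear optimizer gives another rule of the form (1). Our lower-bound proofs never use a positive lag. They therefore cover prediction on any set of delayed stages, as well as the zero-delay reference.

**Nested windows.** Rounding the windows to powers of two does not restore the $\sqrt\kappa$ rate for momentum. Theorem 1(a) applies with $m=4$.

**Tuning stages separately.** Applied to each stage alone, the equal-window construction in Appendix B gives time constant $O(S\sqrt\kappa)$ on all objectives $\sum_sF_s(x_s)$. Once $S\ge4$ and $\kappa\ge CS^{10}$, the same tuning diverges on a coupled objective.

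### 5.2 Role of the restrictions

Time invariance is necessary. Optimizers with access to a common counter can work in epochs of $4S$ microbatches. Each stage uses one full window from the first half of the epoch, discards its other gradients, and changes its read in the last quarter. This simulates synchronous Nesterov acceleration and gives up PipeTempo's frequent updates.

Some restriction on order is also necessary in Theorem 1. Appendix B attains $O_S(\sqrt\kappa)$ with a last stage of order at most $P+1$.

Our bounds do not cover nonlinear rules such as SCG, Muon, or Adam, and they do not contradict the SCG theorem of Anonymous (2026). We have not optimized the constants and make no prediction about language-model experiments.

## 6 CONCLUSION

PipeTempo's parity with PipeDream depends on the optimizer. On smooth strongly convex objectives, its windows move the optimal exponent for constant-parameter momentum from $1/2$ to $3/5$ at every fixed depth of at least four. The optimal fixed-depth exponent for higher-order linear optimizers, such as order three, remains open.

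## A LOWER-BOUND PROOFS

**Conventions.** Rescale so that $L-\mu=1$, hence $\mu=1/(\kappa-1)$. Translate so that $x^\star=0$ and $F(0)=0$. Then $G=F-\frac\mu2|\cdot|^2$ is convex with 1-Lipschitz gradient. Put

$$u^t=\nabla G(y^t),\qquad \rho=e^{1/N},\qquad R_s=\frac{A_s}{1+\mu A_s}=\sum_{j\ge1}R_{s,j}\zeta^j,\qquad R=R_S.$$

Let $\bar u_s^k$ denote window averages. Substituting $\bar g=\bar u+\mu w$ into (1) shows that a coordinate started at zero obeys

$$w_s^k=-\sum_{j\ge1}R_{s,j}\bar u_s^{k-j}, \tag{3}$$

with $u^t=0$ for $t<0$. Assumption 1 holds throughout this appendix. Constants $c,C$ may change between lines.

### A.1 The response of one stage

**Lemma 1** (Response bounds). *Write $m=m_s$. The function $R_s$ is holomorphic on $|\zeta|<\rho^m$, and $R_s(1)=1/\mu$. Moreover:*

1. *$|R_s(\zeta)|\le10$ for $|\zeta|\le1/2$.*
2. *$m/N\le2\sqrt\mu$.*
3. *$1+R_s(e^{-m\theta})\ge\kappa/(1+N\theta)^2$ for $\theta\ge0$.*

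*Proof.* On $\lambda x^2/2$ with $x^0=1$, the reads satisfy

$$B_\lambda:=(1+\lambda A_s)^{-1}=(1-\zeta)\sum_kw_s^k\zeta^k.$$

By Assumption 1, $B_\lambda$ is holomorphic on the stated disc and vanishes at $1$. Since $R_s=(1-B_\mu)/\mu$, the first two assertions follow.

We also have $B_\lambda(1+(\lambda-\mu)R_s)=B_\mu$. A zero of the second factor would force $B_\mu=0$, hence $R_s=1/\mu>0$, which is impossible at such a zero. Thus $1+R_s$ omits $(-\infty,0]$.

Its principal square root $\Phi$ has positive real part, is real on the real diameter, and satisfies $\Phi(0)=1$ and $\Phi(1)=\sqrt\kappa$. Schwarz's lemma gives $|\Phi|\le3$ on $|\zeta|\le1/2$, proving item 1. Harnack's inequality gives

$$\frac{\sqrt\kappa}{\Phi(e^{-m\theta})}\le\frac{\tanh\big(m(1+N\theta)/(2N)\big)}{\tanh\big(m/(2N)\big)}.$$

Concavity of $\tanh$ bounds the right side by $1+N\theta$, proving item 3. Letting $\theta\to\infty$ gives $\sinh^2(m/(2N))\le\mu$, proving item 2. □

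Item 2 is the lower bound in Proposition 1. For $\kappa\ge8$, item 3 gives

$$R_s(\rho^{-m_s})\ge1/(8\mu). \tag{4}$$

From now on, $(m_S,d_S)=(1,0)$.

### A.2 From prescribed trajectories to objectives

A *record* is a family of triples $(y^t,u^t,G^t)$, together with the triple $(0,0,0)$ at index $-\infty$. Its *slack* is

$$D(t,t')=G^{t'}-G^t-\langle u^t,y^{t'}-y^t\rangle-\tfrac12|u^t-u^{t'}|^2.$$

We use the following theorem (Azagra & Mudarra, 2017, Theorem 1.3 of the arXiv version): *if all slacks of a family of triples in a real Hilbert space are nonnegative, some convex function with 1-Lipschitz gradient has value $G^t$ and gradient $u^t$ at every $y^t$.* Repeated points cause no difficulty, since nonnegative slacks force their data to agree.

Placing records in orthogonal coordinates adds their slacks. Giving a record *weight* $\sigma\ge0$ multiplies its vectors by $\sqrt\sigma$ and its values and slacks by $\sigma$.

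A *mode* is a record indexed by $\mathbb Z$ that satisfies (3) for all $k\in\mathbb Z$ and has $\sup_t\rho^{-t}|u^t|<\infty$. For distinct indices, write

$$\tau=|t-t'|,\qquad r=\rho^{-\tau},\qquad \widehat D=\rho^{-2\max\{t,t'\}}D(t,t').$$

If one index is $-\infty$, then $r=0$, and we regard $\tau=\infty$ as divisible by every integer.

**Lemma 2** (Realization). *(a) Suppose a record on $t\ge0$ is generated by (3) from zero. Suppose its slacks are bounded below, and each negative slack involves an index in a fixed finite subset of $\{0,1,\dots\}$. After one coordinate is added to the last stage, its reads are those of an actual run on an $L$-smooth, $\mu$-strongly convex function minimized at zero.*

*(b) A mode with $\inf\widehat D>0$ gives, after one coordinate is added, an actual run with $\liminf\rho^{-t}|y^t|>0$.*

*Proof.* (a) Run the last stage from $1$ with $G(x)=\lambda x^2/2$, where $0<\lambda<1$. Its read $x_\lambda^t$ is a polynomial in $\lambda$ of degree exactly $t$, because $a_{S,1}\ne0$. Choose $\lambda$ outside a countable set so that all reads are distinct and nonzero. They tend to zero by Assumption 1, so each has positive distance from the set consisting of zero and the other reads.

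The slack of this run is $\frac12\lambda(1-\lambda)(x_\lambda^t-x_\lambda^{t'})^2$. Adding it with sufficiently large weight makes all slacks nonnegative. Interpolate by $G$ and set $F=G+\frac\mu2|\cdot|^2$. Induction on $t$ shows that the method on $F$ follows the prescribed reads.

(b) Set the inputs at negative times to zero and recompute the reads by (3). Since $\sum_j|R_{s,j}|<\infty$, the reads at $t\ge0$ change by $O(1)$. Each slack changes by $O(\rho^{\max\{t,t'\}})$, so only finitely many become negative. Apply part (a). The growth claim follows from

$$D(t,-\infty)+D(-\infty,t)=\langle u^t,y^t\rangle-|u^t|^2\le|y^t|^2/4.\qquad\square$$

### A.3 Two unequal windows form a clock

**Lemma 3** (Clock). *Suppose stage $s$ has window $m\ge2$. Let $B\ge1$ satisfy $|R(\omega/\rho)|\le B$ for all $m$th roots of unity $\omega\ne1$. If $\mu\le c/(Bm^4)$, there is a mode with one coordinate in stage $s$ and one in stage $S$ such that*

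$$\widehat D\ge\mathbf 1_{m\nmid\tau}-CBm^2\mu N^2(1-r)^2.$$

*The constants are absolute.*

*Proof.* **The trajectory.** Set $\epsilon=1/(32Bm^2)$ and $\alpha=1/R(1/\rho)$. By (4), $0<\alpha\le8\mu$. Expand the periodic sequence $\pi(t)=\rho^{-(t\bmod m)}$ as $\sum_{\omega^m=1}\pi_\omega\omega^{-t}$. Define the real sequences

$$p^t=\rho^t\pi(t),\qquad z^t=\rho^t\sum_{\omega^m=1}\frac{\epsilon R(\omega/\rho)}{1+(\epsilon-\alpha)R(\omega/\rho)}\,\pi_\omega\omega^{-t}.$$

The sequence $p$ is constant on windows. Checking each Fourier coefficient shows that $z$ solves (3) at the last stage with input $\epsilon(z-p)-\alpha z$.

The displayed fraction equals $1$ at $\omega=1$ and has modulus at most $2\epsilon B$ elsewhere. Also, $|\pi_\omega|\le m/N$ for $\omega\ne1$. Hence $p^t-z^t=\rho^t\varphi(t)$, where $\varphi$ is periodic, has mean zero, and is uniformly within $1/(16N)$ of $\pi-\pi_1$.

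Lemma 1 gives $\rho^m\le2$, so distinct values of $\pi$ differ by at least $1/(2N)$. Therefore

$$|\varphi|\le\frac{2m}N\le4\sqrt\mu,\qquad |\varphi(t)-\varphi(t')|\ge\frac1{4N}\quad\text{if }m\nmid\tau. \tag{5}$$

The window average of $p-z$ equals $\alpha_0p$, where

$$\alpha_0=\frac1m\sum_{j=0}^{m-1}(\rho^j-1)\varphi(j),\qquad |\alpha_0|\le\frac{4m^2}{N^2}\le16\mu.$$

Put $\alpha'=\epsilon\alpha_0+1/R_s(\rho^{-m})$, so that $|\alpha'|\le9\mu$. The input $\epsilon(p-z)-\alpha'p$ has window average $-p/R_s(\rho^{-m})$. Thus $p$ solves (3) at stage $s$.

**The slack.** The two inputs form the gradient of

$$Q(p,z)=\tfrac\epsilon2(p-z)^2-\tfrac{\alpha'}2p^2-\tfrac\alpha2z^2.$$

Take $G^t=Q(p^t,z^t)$, and let $\Delta$ denote a difference between the two times. Since $\mu\le C c\,\epsilon$ with $c$ small,

$$D=Q(\Delta p,\Delta z)-\tfrac12|\nabla Q(\Delta p,\Delta z)|^2\ge\tfrac\epsilon4\big(\Delta(p-z)\big)^2-C\mu(\Delta p)^2.$$

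For $t>t'$, we have $\rho^{-t}\Delta(p-z)=\varphi(t)-\varphi(t')+(1-r)\varphi(t')$. The same identity holds for $\Delta p$ with $\pi$ in place of $\varphi$. By (5),

$$\rho^{-2t}\big(\Delta(p-z)\big)^2\ge\frac{\mathbf 1_{m\nmid\tau}}{32N^2}-16\mu(1-r)^2,\qquad \rho^{-t}|\Delta p|\le\frac mN\mathbf 1_{m\nmid\tau}+1-r.$$

Both inequalities also hold for $t'=-\infty$. The hypothesis makes $\mu m^2/\epsilon$ small, so

$$\widehat D\ge\frac{\epsilon}{256N^2}\mathbf 1_{m\nmid\tau}-C\mu(1-r)^2.$$

Give the mode weight $256N^2/\epsilon$. □

### A.4 Proof of Theorem 1(a)

Fix a window $m\ge3$; for PipeTempo, take $m=3$. Constants in this subsection may depend on $m$. Assume $N\le c_0\kappa^{3/5}$. We choose small constants $c_1$, then $c_2$, and finally $c_0$.

Lemma 1 gives $N\ge\sqrt{\kappa-1}$. Thus, as $c_0\to0$, we have $\kappa\to\infty$, while $\mu N$, $\mu^3N^5$, and $\delta:=\mu^2N^3$ all tend to zero.

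**Constraints on the parameters.** For (2), put $f=1-\beta+\mu\gamma$. Then

$$R(\zeta)=\frac{h+\gamma(1-\zeta)}{(1-\zeta)^2/\zeta+f(1-\zeta)+\mu h}=\frac{\zeta\big(h+\gamma(1-\zeta)\big)}{(1-b_1\zeta)(1-b_2\zeta)},$$

where $b_1b_2=1-f$ and $(1-b_1)(1-b_2)=\mu h$.

No factor cancels. Otherwise $R=a\zeta/(1-b\zeta)$, with $|a|\le20$ and $|b|\le1/\rho$ by Lemma 1. This would give $1/\mu=R(1)\le40N$, a contradiction.

Hence $|b_1|,|b_2|\le1/\rho$. It follows that $h>0$ and $f\ge1/N$, and that

$$\frac f{\mu h}=\frac1{1-b_1}+\frac1{1-b_2}-1\le3N.$$

Item 1 of Lemma 1 bounds the numerator of $R$ on $|\zeta|=1/2$, so $h+|\gamma|\le C$. The preceding inequalities also give $h\ge1/(3\mu N^2)$, and therefore

$$f/h^2\le9\delta,\qquad \mu^2\le\delta f^3. \tag{6}$$

Set $\ell=\max\{|\gamma|/h,c_1\}$, so $\ell h\le C$. Choose an integer $K$ such that $\nu=2\pi/K$ lies between $\sqrt{f/\ell}$ and $2\sqrt{f/\ell}$. For small $c_0$, (6) gives

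$$\nu^2/h^2\le36\delta/c_1,\qquad f/\nu\le\ell\nu\le C\nu/h,\qquad \mu h\le f\nu. \tag{7}$$

The last inequality follows from $f\nu\ge f^{3/2}\ell^{-1/2}\ge c\mu\sqrt{h/\delta}$. In particular, $1/N\le f\le\nu$.

For $\zeta=e^{-\mathrm i\omega}/\rho$ and $\nu\le|\omega|\le\pi$, we obtain

$$R(\zeta)=\frac{h+\gamma(1-\zeta)}{-4\sin^2(\omega/2)+O(f|\omega|)}, \tag{8}$$

with an absolute implied constant.

**Spirals.** Identify a plane in the last stage with $\mathbb C$. The record

$$u^t=\zeta^{-t},\qquad y^t=-R(\zeta)u^t,\qquad G^t=-\tfrac12\operatorname{Re}R(\zeta)\,|u^t|^2$$

is a mode. Write $\Gamma=1+R(\zeta)$ and $E(\vartheta)=\frac12(1-r)^2+r(1-\cos\vartheta)$. Direct substitution gives

$$\widehat D=-\operatorname{Re}\Gamma\;E\big(\omega(t'-t)\big)-\operatorname{Im}\Gamma\;r\sin\big(\omega(t'-t)\big). \tag{9}$$

At $\omega=\nu$, (7) and (8) give

$$R(\zeta)=-\frac{h}{4\sin^2(\nu/2)}\big(1+O(\ell\nu)\big).$$

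Here $h/\nu^2\to\infty$ and $\ell\nu\to0$. After a positive rescaling, the first spiral therefore has slack

$$\widehat D_1=E(\vartheta)+\chi r\sin\vartheta,\qquad \vartheta=\nu(t'-t),\qquad |\chi|\le C\ell\nu,$$

where $C$ does not depend on $c_1$.

**Case 1: $|\gamma|\le c_1h$.** Choose $c_1$ so that $|\chi|\le\nu/2\le\tan(\pi/K)$. For $\vartheta\in\nu\mathbb Z$, we have $1-\cos\vartheta\ge\tan(\pi/K)|\sin\vartheta|$. Thus

$$\widehat D_1\ge\tfrac12(1-r)^2\ge\tfrac12(1-1/\rho)^2,$$

and Lemma 2(b) applies.

**Case 2: $|\gamma|>c_1h$.** Put $k=\lfloor c_2h/\nu\rfloor$. For small $c_2$ and then small $c_0$, we have $k\ge1$ and $k\nu\le1/m$. At the frequencies $\omega_\pm=k\nu\pm2\pi/m$, (8) gives

$$|\Gamma|\le C,\qquad \operatorname{Im}\Gamma=-\tfrac\gamma2\cot(\omega_\pm/2)+O(f|\gamma|).$$

The two imaginary parts have opposite signs and modulus at least $|\gamma|/C$. Choose a sign and a weight $\sigma\ge0$ such that $\sigma\operatorname{Im}\Gamma=\chi/k$. Let $\widehat D_2$ be the weighted slack of this second spiral. Since $\ell=|\gamma|/h$,

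$$\sigma\le\frac{C\nu}{kh},\qquad \sigma k^2+|\chi|k\le Cc_2.$$

If $m\mid\tau$, the angle of the second spiral equals $k\vartheta$ modulo $2\pi$. We use

$$E(k\vartheta)\le k^2E(\vartheta),\qquad |k\sin\vartheta-\sin k\vartheta|\le k^2(1-\cos\vartheta).$$

The second inequality follows from $|z^k-1-k(z-1)|\le\binom k2|z-1|^2$ for $|z|=1$. By (9), for small $c_2$,

$$\widehat D_1+\widehat D_2\ge(1-C\sigma k^2-|\chi|k)E(\vartheta)\ge\tfrac14(1-r)^2.$$

If $m\nmid\tau$, use $\widehat D_1\ge\frac12(1-r)^2-\chi^2/2$ and $\widehat D_2\ge-C\sigma$. With $c_1,c_2$ fixed, both $\chi^2$ and $\sigma$ are at most $C\nu^2/h^2\le C\delta$. For every pair, we conclude that

$$\widehat D_1+\widehat D_2\ge\tfrac14(1-r)^2-C\delta\,\mathbf 1_{m\nmid\tau}.$$

By (8), Lemma 3 applies with $B=C$. Add its clock with weight $C\delta$. The total slack satisfies

$$\widehat D\ge\big(\tfrac14-C\mu^3N^5\big)(1-r)^2\ge\tfrac18(1-1/\rho)^2.$$

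Lemma 2(b) completes the proof. The two spirals, the clock, and the added coordinate use seven real variables. □

### A.5 Proof of the lower bound in Theorem 2

For a general last-stage optimizer, we replace the spirals by impulses. A one-sided penalty controls any overshoot in the response.

**Lemma 4** (Impulse mode). *Suppose the method has time constant $N$. Let $2/N\le\theta\le1$ and $\lambda:=4\mu N^2\theta^2\le1/4$. There is a mode in the last stage, with values in $\ell^2(\mathbb Z)$, such that*

$$\widehat D\ge\frac{(1-e^{-\theta\tau})^2}{128\mu N^2\theta}-4.$$

*Proof.* **One impulse.** Let $\phi(x)=\frac\lambda2x^2+\frac18\max\{x,0\}^2$. Generate scalar reads $v_k$ by (3) from zero, with inputs $u_k=\phi'(v_k)+\mathbf 1_{k=0}$ and values $\phi(v_k)$. Extend these sequences by zero to $k<0$.

The curvature of $\phi$ lies in $[\lambda,1/2]$. A pair of indices not involving $0$ therefore has slack at least $\frac\lambda4(v_k-v_{k'})^2$.

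For a pair involving $0$, let $x$ be the other read and write $\phi(x)=bx^2/2$. Here $b=\lambda$ if $x\le0$, and $b=\lambda+1/4$ otherwise. The two ordered slacks are

$$\tfrac{b(1-b)}2x^2-(1-b)x-\tfrac12\ge\tfrac\lambda4x^2-3,\qquad \tfrac{b(1-b)}2x^2+bx-\tfrac12\ge\tfrac\lambda4x^2-1.$$

Both bounds follow by completing the square on each half-line. Lemma 2(a) now shows that $v$ is part of an actual run. Since the method converges, $v$ is bounded.

**An impulse at every time.** For each $n\in\mathbb Z$, place a copy shifted by $n$ in its own coordinate, with weight $\rho^{2n}$. Boundedness of $v$ makes the result a mode. Summing the scalar inequalities gives

$$\widehat D\ge\frac\lambda4\sum_{k\ge0}\rho^{-2k}(v_k-v_{k-\tau})^2-4.$$

Put $a=e^{-\theta}$ and $V=\sum_ka^kv_k$. Lemma 1 gives $R(a)\ge16/(9\lambda)-1\ge1/\lambda$. Since $u_k\ge\lambda v_k+\mathbf 1_{k=0}$, we have $V\le-R(a)(1+\lambda V)$. Thus $V\le-1/(2\lambda)$. By Cauchy–Schwarz,

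$$\sum_{k\ge0}\rho^{-2k}(v_k-v_{k-\tau})^2\ge(1-a^2\rho^2)(1-a^\tau)^2V^2\ge\frac{\theta(1-a^\tau)^2}{8\lambda^2}.$$

Substituting the value of $\lambda$ proves the lemma. □

Suppose now that the method has time constant

$$N\le c_0S^{-q-1}\min\{\kappa^{2/3},\sqrt{P\kappa}\}. \tag{10}$$

Since $N\ge\sqrt{\kappa-1}$, we have $\mu\le Cc_0^6S^{-6q-6}$.

**Selecting clocks.** By Lemma 1, we can write $R=U(\zeta)/\prod_{j=1}^q(1-b_j\zeta)$, with $\deg U\le q$ and $|b_j|<1$. On $|\zeta|=1/2$, we have $|U|\le10(3/2)^q$. The maximum principle, applied to the reversed polynomial, gives $|U|\le10\cdot3^q$ on the unit disc.

For each prime below $S$, take its largest power below $S$. These numbers are pairwise coprime PipeTempo windows with product $P$. Distinct roots of unity of order below $S$ are at least $4/S^2$ apart. Each $b_j/\rho$ is therefore at distance less than $2/S^2$ from at most one such root.

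Discard every selected window that has a nontrivial root this close to some $b_j/\rho$. At most $q$ windows are discarded, so the others have product $P'\ge PS^{-q}$. At their nontrivial roots,

$$|R(\omega/\rho)|\le10(3S^2/2)^q\le10S^{3q}.$$

Lemma 3 applies to every retained window. The sum of these clocks, each with weight $9$, satisfies

$$\widehat D_0\ge9\cdot\mathbf 1_{P'\nmid\tau}-CS^{3q+3}\mu N^2(1-r)^2.$$

**Adding two impulse modes.** By (10), both $\mu N$ and $\mu N^2/P'$ tend to zero with $c_0$. Lemma 4 therefore applies with $\theta=2/N$ and with $\theta=\max\{2/N,1/P'\}$. For small $c_0$, the resulting modes satisfy

$$\widehat D_1\ge\frac{(1-r)^2}{256\mu N}-4,\qquad \widehat D_2\ge9\cdot\mathbf 1_{\tau\ge P'}-4.$$

Every $\tau$ is either at least $P'$ or not divisible by $P'$. Hence

$$\widehat D_0+\widehat D_1+\widehat D_2\ge1+\Big(\frac1{256\mu N}-CS^{3q+3}\mu N^2\Big)(1-r)^2\ge1.$$

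The last step uses $S^{3q+3}\mu^2N^3\le4c_0^3$. Lemma 2(b) gives a divergent run, contradicting the assumed time constant. □

## B CONVERGENCE PROOFS

We retain the normalization of Appendix A. In each case below, $N$ is a sufficiently large multiple $C_0$ of the claimed rate.

### B.1 Parameters and a common inequality

**Parameters.** Consider a stage with window $m$ and lag $d$. Given $\ell_s>0$, set

$$\theta=\rho^{-2m},\quad h=\frac{(1-\theta)^2}\mu,\quad \eta=\frac{h}{\theta^{d+1}(1+\ell_s(1-\theta))},\quad \gamma=\eta\theta^{d+2}\ell_s,\quad \beta=\theta^2+\mu\gamma.$$

Corrected momentum has $g^k=\bar u_s^k+\mu x^k$. Substitution in (2) gives

$$R_s(\zeta)=\eta\,\frac{(\theta\zeta)^{d+1}\big(1+\ell_s(1-\theta\zeta)\big)}{(1-\theta\zeta)^2}. \tag{11}$$

We will always have $m(d+1+\ell_s)\le N$. Then $\eta/m^2$ is within absolute constant factors of $\eta_0:=1/(\mu N^2)\le\kappa/N^2$.

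**Weighted sequences.** For sequences on $\mathbb Z$, use the norm $\|a\|^2=\sum_t\rho^{2t}|a^t|^2$ and its inner product. Define $(Ja)^t=\rho^{-2}a^{t-1}$. The operator $\rho J$ is unitary, so

$$\|a\|\le(2N/j)\,\|(1-J^j)a\|\qquad(1\le j\le N). \tag{12}$$

At a fixed stage, put $X=J^m$, and let $\bar a$ replace each entry by its window average. Averaging is a bounded operator that commutes with $X$. We need three further facts.

- **(W1)** If $a$ has zero window averages and $b$ is constant on windows, then $|\langle a,b\rangle|\le C(m/N)\|a\|\|b\|$.
- **(W2)** If $a$ is constant on windows, then $\|(1-J^j)a\|\le C\|(1-X)a\|$ for $0\le j\le2m$.
- **(W3)** For every $a$, $\|a-\bar a\|\le C\min\{\|a\|,\,m\|(1-J)a\|\}$.

Fact (W1) holds because the weights vary by a factor $1+O(m/N)$ within a window. For (W2), if $j\le m$ then $a^{t-j}$ equals $a^t$ or $a^{t-m}$; larger $j$ follow by splitting the shift. Fact (W3) follows by summing successive differences within each window. In the last two arguments, (12) absorbs the difference between $J$ and the ordinary shift.

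**Truncation.** Fix a horizon $T$, and set $u^t=0$ outside $0\le t\le T$. Define

$$y=y^\circ-\mathcal Ru,\qquad (\mathcal Ru)_s=\eta X^{d+1}\big(1+\ell_s(1-X)\big)(1-X)^{-2}\bar u_s.$$

Here $y^\circ$ is the run from the same initial point on $\frac\mu2|x|^2$, extended by zero to negative times. It decays as $O(t\rho^{-2t})$, so $\|y^\circ\|<\infty$. The sequence $y$ agrees with the true run on $0\le t\le T$. It suffices to bound $\|u\|$ independently of $T$, since this gives $|y^t|=O(\rho^{-t})$.

**Convexity.** Put $\tilde y=y-u/2$. For $t\le T$, define $\psi^t=G(y^t)-\frac14|u^t|^2\ge\frac14|u^t|^2$. The interpolation inequalities for $G$ imply

$$\langle u^t,\tilde y^t-\tilde y^{t-\tau}\rangle\ge\psi^t-\psi^{t-\tau},\qquad \langle u^t,\tilde y^t\rangle\ge\psi^t.$$

Combine these with weights $\rho^{-2\tau}$ and $1-\rho^{-2\tau}$, multiply by $\rho^{2t}$, and sum over $t\le T$. The right side telescopes to at least $\rho^{2T}\psi^T$. For any convex combination $M$ of the operators $1-J^\tau$, $\tau\ge1$, we obtain

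$$\mathcal Q:=\langle u,M(\mathcal Ru+u/2)\rangle\le2\|u\|\|y^\circ\|-\tfrac14\rho^{2T}|u^T|^2. \tag{13}$$

### B.2 Comparing reads one period apart

We prove Theorem 1(b) and the upper bounds in Proposition 1. Let $P$ be the least common multiple of the windows. Constants in this subsection may depend on $P$ and $\max_sd_s$.

Take $M=1-J^P$. At each stage, set $n=P/m$ and $\ell_s=d+n/2$. Expansion at $x=1$ gives

$$(1-x^n)\frac{x^{d+1}(1+\ell_s(1-x))}{(1-x)^2}=\frac n2\,\frac{1+x}{1-x}+\Pi(x), \tag{14}$$

where $\Pi$ is a real polynomial and $\Pi(1)=n(\ell_s-d-n/2)=0$.

On the unit circle, $(1+x)/(1-x)$ is purely imaginary. Hence $\operatorname{Re}\Pi$ vanishes at all $n$th roots of unity. By conjugation symmetry, any such zero at $1$ or $-1$ is at least double as a function of the angle. On $|x|=\rho^{-m}$, it follows that

$$|\operatorname{Re}\Pi(x)|\le C|1-x^n|\,|1-x|+C/N. \tag{15}$$

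If $n\le2$, we may replace $|1-x|$ by $|1-x^n|$.

Let $W_s=(1-X)^{-1}\bar u_s$. By (14),

$$(M\mathcal Ru)_s=\eta\big[\tfrac n2(1+X)W_s+\Pi(X)\bar u_s\big].$$

This sequence is constant on windows and has norm at most $C\eta_0\|W_s\|$. By (W1), its pairing with $u_s-\bar u_s$ has modulus at most $C\eta_0\|u_s\|\|W_s\|/N$. The remaining pairings satisfy

$$\langle\bar u_s,(1+X)W_s\rangle=(1-\rho^{-2m})\|W_s\|^2,$$

$$|\langle\bar u_s,\Pi(X)\bar u_s\rangle|\le C\|Mu_s\|\|(1-J)u_s\|+\tfrac CN\|u_s\|^2,$$

$$\langle u,Mu\rangle=\tfrac12\|Mu\|^2+\tfrac12(1-\rho^{-2P})\|u\|^2.$$

The middle line uses (15), Parseval's identity, and the commutation of averaging with $X$. For small $\eta_0$, summing over stages and applying Young's inequality gives

$$\mathcal Q\ge\frac{c\eta_0}N\|W\|^2+\frac cN\|u\|^2+\frac14\|Mu\|^2-C\eta_0\|Mu\|\|(1-J)u\|. \tag{16}$$

**Period at most two.** If $P\le2$, the last term in (16) improves to $C\eta_0\|Mu\|^2$. Taking $N=C_0\sqrt\kappa$ gives $\mathcal Q\ge(c/N)\|u\|^2$, and (13) bounds $\|u\|$. This covers PipeDream and PipeTempo with $S\le3$.

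If all windows equal $m$, the gradient is constant on each window. Counting windows as time steps reduces the problem to $P=1$. With lags at most one, this gives time constant $O(m\sqrt\kappa)$ and completes Proposition 1.

**General period.** For $t\le T$, smoothness gives $|u^t-u^{t-1}|\le|y^t-y^{t-1}|$ and $|u^t|\le|y^t|$. By (12) and then (W2),

$$\|(1-J)u\|\le C\|(1-J)y\|+C\rho^T|u^T|\le C\big(\eta_0\|W\|+\|y^\circ\|+\rho^T|u^T|\big).$$

The last two terms of (16) sum to at least $-C\eta_0^2\|(1-J)u\|^2$. For small $\eta_0$, the boundary term is absorbed by the one in (13). Thus

$$\Big(\frac{c\eta_0}N-C\eta_0^4\Big)\|W\|^2+\frac cN\|u\|^2\le2\|u\|\|y^\circ\|+C\|y^\circ\|^2.$$

For $N=C_0\kappa^{3/5}$, we have $N\eta_0^3\le C_0^{-5}$, so the first coefficient is nonnegative. This bounds $\|u\|$ and proves Theorem 1(b). □

**Higher-order optimizers.** To obtain the claim in Section 5.2, multiply (11) by $n^{-1}\sum_{j<n}(\theta\zeta)^j$ and increase $\ell_s$ by $(n-1)/2$. Choose $\eta$ so that $R_s(1)=1/\mu$, and use $A_s=R_s/(1-\mu R_s)$.

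The analogue of (14) still has $\Pi(1)=0$, and its left side now has double zeros at all nontrivial $n$th roots. The argument for $P\le2$ therefore applies and gives $O_S(\sqrt\kappa)$. The last stage has order at most $P+1$.

### B.3 A bound linear in depth

We prove the upper bound in Theorem 2. All constants are now absolute. Choose

$$N=C_0S\kappa^{2/3},\qquad \ell=S\kappa^{1/3},\qquad \ell_s=\ell/m_s,$$

$$M=\frac{(1+\ell)(1-J)}{1+\ell(1-J)}=\sum_{\tau\ge1}\frac{\ell^{\tau-1}}{(1+\ell)^\tau}(1-J^\tau).$$

The operator $M$ is normal and invertible. It satisfies

$$\|1-M\|\le1,\qquad (1-J)(1-M)=JM/(1+\ell). \tag{17}$$

In particular, $\langle u,Mu\rangle\ge\frac12\|Mu\|^2$.

Fix a stage and omit its index. Let $V=(1-J)^{-1}\bar u$ and $\Sigma=\|V\|+\ell\|Mu\|$. Apply (W3) to the two terms of $u=Mu+(1-M)u$. Using (17) and $m\le\ell$ gives the first bound below. The identity $\bar u=M\bar u+JMV/(1+\ell)$ then gives the second:

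$$\|u-\bar u\|\le C\|Mu\|,\qquad \ell\|\bar u\|\le C\Sigma. \tag{18}$$

**Smoothing the reads.** Define

$$H=\frac1m\sum_{j<m}J^j,\qquad Z_1=m(1-X)^{-1}\bar u,\qquad Z_2=m^2(1-X)^{-2}\bar u.$$

Then $HZ_1=V$ and $H^2Z_2=(1-J)^{-1}V$. We compare

$$\mathcal Ru=\frac\eta{m^2}X^{d+1}(Z_2+\ell Z_1)\qquad\text{with}\qquad Y=\frac\eta{m^2}\,\frac{1+J}2\,(H^2Z_2+\ell HZ_1).$$

Since $d\le1$, each of $X^{d+1}$, $\frac{1+J}2H^2$, and $\frac{1+J}2H$ is an average of powers $J^j$ with $0\le j\le2m$. Both $Z_1$ and $Z_2$ are constant on windows. By (W2), $\|Z_1-V\|\le Cm\|\bar u\|$, and

$$\|\mathcal Ru-Y\|\le C\eta_0m\big(\|Z_1\|+\ell\|\bar u\|\big)\le C\eta_0S\Sigma.$$

Since $M$ is normal, $|\langle u,M(\mathcal Ru-Y)\rangle|\le C\eta_0S\|Mu\|\Sigma$.

**Dissipation.** The choice of $M$ gives

$$MY=\frac{\eta(1+\ell)}{2m^2}(1+J)V,\qquad \langle\bar u,(1+J)V\rangle=(1-\rho^{-2})\|V\|^2.$$

Facts (W1), (W3), and (12) imply $|\langle u-\bar u,a\rangle|\le Cm\|u-\bar u\|\|(1-J)a\|$ for every $a$. With $a=MY$, (18) bounds this by $C\eta_0S\|Mu\|\Sigma$. The stage's contribution to $\mathcal Q$ is therefore at least

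$$\frac{c\eta_0\ell}N\|V\|^2+\frac14\|Mu\|^2-C\eta_0S\|Mu\|\Sigma\ \ge\ \Big(\frac14-C\eta_0S\ell-\frac{C\eta_0S^2N}\ell\Big)\|Mu\|^2.$$

Our choices give $\eta_0S\ell\le C_0^{-2}$ and $\eta_0S^2N/\ell\le C_0^{-1}$. For large $C_0$, summing over stages yields $\mathcal Q\ge\frac18\|Mu\|^2$. Since $M$ is invertible, (13) bounds $\|u\|$ independently of $T$. □
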